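# STABLE CANTOR CONTACT SETS AND A SHARP SMOOTHNESS THRESHOLD FOR CONTROL PROBLEMS WITH STATE-VARIABLE INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The set on which an extremal meets a state constraint $S(t,x)\le \ell(t)$ of order $p\ge2$ is estimated in terms of the smoothness of the bound $\ell$. The bound is perturbed by a small random series of class $C^s$, and the cost by a small random term linear in the control. With probability one, every regular extremal (normal, with continuous control and the strengthened Legendre condition) then has finitely many contact points if $s<2p-1$. For $s\ge 2p-1$ its contact set has dimension at most $s-2p+1$. No convexity, rank condition or parity of $p$ is assumed.

Neither the threshold nor the dimension can be improved. For $2p-1<s<2p$ and $0<d<s-2p+1$, a linear-quadratic example has an open set of bounds in $C^s$ for which the contact set contains one fixed Cantor set of dimension $d$. The same holds for extremals close to a strict boundary arc of a smooth nonlinear problem. In the example, finite contact is dense among small bounds of class $C^s$ exactly when $s\le 2p-1$.

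## 1. Introduction

Bryson, Denham and Dreyfus [1], in 1963, gave necessary conditions for state constraints of arbitrary order $p$. Jacobson, Lele and Speyer [2], in 1969, sharpened them and found an obstruction to boundary arcs. For odd $p>1$ and a regular Hamiltonian, an interior arc cannot join a boundary arc with a jump in the $(p-1)$-th derivative of the control. In their third order example the optimal trajectory touches the boundary at one or two points only.

Robbins [3], in 1980, showed that a third order constraint can nevertheless have a boundary arc, reached through infinitely many touch points; see also [4]. Repeated contacts in time-optimal problems are studied in [5] and [6], and a regularization of chattering in [7]. The question matters in practice, since the shooting theory of Bonnans and Hermant [8] and multiple-arc methods such as [9] work with finitely many junctions.

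In this paper we ask how far the conclusion "touch points only" can be extended when exceptional problems are disregarded. The answer depends on smoothness and not on parity. The standing assumption of [2] gives the constraint $p$ time derivatives, and the junction theorem of [2] asks for $2p-1$. The second number turns out to be the threshold.

In summary, we obtain the following for a bound of class $C^s$ and $p\ge2$.

| Smoothness | Contact sets of all regular extremals of almost every problem | On an open set of bounds, in the example of Section 7 |
|---|---|---|
| $s<2p-1$ | finite | infinite contact cannot persist |
| $s=2p-1$ | dimension $0$ | infinite contact cannot persist |
| $2p-1<s<2p$ | dimension $\le s-2p+1$ | a Cantor set of any smaller positive dimension persists |
| $s\ge2p$ | no restriction | a boundary arc persists |

We also show that a perturbation of size $\sigma$ in $C^s$, $s<2p$, leaves at least a constant times $\sigma^{-1/(2p-s)}$ contact points on extremals close to a strict boundary arc. This power is attained for non-integer $s<2p-1$.

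## 2. Preliminaries

**Problem (I).** Minimize

$$\Phi(x(1))+\int_0^1\big[L(t,x,u)+q(t)\cdot u\big]\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,u),\qquad x(0)=x_0,\qquad \psi(x(1))=0, \tag{2}$$

$$y(t)\equiv S(t,x(t))\le\ell(t),\qquad t\in[0,1]. \tag{3}$$

Here $x$, $u$ and $\psi$ are vectors, $S$ is a scalar, and $\ell$ and $q$ are continuous. We use this notation:

- $K=\{t:y(t)=\ell(t)\}$ is the contact set.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and product of $L^2$, and $|\mu|$ is the mass of a measure.
- $H^p$ is the Sobolev space, and $C^s$ is the Hölder space when $s$ is not an integer.
- $e_1,e_2,\dots$ is an orthonormal trigonometric basis for the controls, listed by frequency.
- $C$ is a constant that may change from line to line.

**Assumptions**

1. The functions $f,L,S,\Phi,\psi$ and their derivatives up to second order in $(x,u)$ are continuous.
2. The constraint has order at least $p$, where $p\ge2$. That is, the functions $S_0=S$, $S_{k+1}=\partial_tS_k+\partial_xS_k\,f$ are $C^1$ up to $S_p$, and $S_0,\dots,S_{p-1}$ do not depend on $u$.

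An *extremal* consists of a feasible continuous control $u$, a finite measure $\mu\ge0$ carried by $K$, and a vector $\pi$, such that

$$\mathcal L=\text{cost (1)}+\int y\,d\mu+\pi\cdot\psi(x(1))$$

is stationary at $u$. With $H=L+q\cdot u+\lambda\cdot f$, this means

$$H_u=0,\qquad -d\lambda=H_x\,dt+S_x\,d\mu,\qquad \lambda(1^+)=\Phi_x+\psi_x^T\pi. \tag{4}$$

The extremal is *regular* if $H_{uu}$ is uniformly positive definite along it.

The random perturbations are

$$\xi(t)=\sum_{j\ge0}a_j\big(\omega_j\cos 2^jt+\omega_j'\sin2^jt\big),\qquad \gamma=\sigma\sum_{k\ge1}2^{-k}\omega_k''e_k. \tag{5}$$

Here $\sigma>0$, the $a_j>0$ are summable, and all the $\omega$'s are independent and uniform on $[-1,1]$.

**Notes**

1. The function $\gamma$ is analytic. It is used only to deal with nonconvexity.
2. Several events below assert the existence of an extremal with some Borel property. They are projections of Borel subsets of Polish spaces, with $\mu$ in the weak topology. They are therefore measurable for every completed Borel probability, and Fubini's theorem applies to them.

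## 3. Summary of previous results

### 3.1. The conditions of Jacobson, Lele and Speyer

In [2], $\mu$ consists of a bounded density $\hat\eta$ on boundary arcs and of atoms at junctions. An atom of mass $\nu_i$ produces the jump

$$\lambda(t_i^+)=\lambda(t_i^-)-\nu_iS_x. \tag{6}$$

Theorem 7 of [2] expresses $\nu_i$ at the end of a boundary arc through the square of the jump in $u^{(p-1)}$. For odd $p$, a nonzero jump would make $\nu_i$ negative. This does not limit the number of touch points, as [3] shows.

### 3.2. Rough obstacles

Taking a convex envelope is a first order problem of the present type. For integrated Brownian motion, Sinai [10] found a contact set of dimension $1/2$. For integrated fractional Brownian motion, Molchan [11] found that the dimension equals the Hurst index. Both values are $s-2p+1$ with $p=1$. A second order problem with an integrated Brownian obstacle was introduced in [12]. These works concern particular convex problems and particular Gaussian laws.

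## 4. An upper bound for almost every problem

We vary one coefficient of $\xi$. The derivative of $y$ with respect to that coefficient must interpolate a sinusoid on $K$. This is expensive if $K$ has many points at the scale of the wavelength, while the total expense is limited by the mass of $\mu$.

### 4.1. A local monotonicity inequality

Consider all regular extremals, for all data $(\ell,q)$. The symbol $\Delta$ denotes the difference between two of them.

**Lemma 1.** The regular extremals are covered by countably many classes with the following property. Each class has constants $M,\kappa>0$, $\Lambda\ge0$ and an orthogonal projection $\Pi$ onto the span of some $e_1,\dots,e_n$. With $v=q-\Lambda\Pi u$, its members satisfy

$$|\mu|\le M,\qquad \|\Delta y\|_{H^p}\le C\|\Delta u\|, \tag{7}$$

$$\kappa\|\Delta u\|^2\le-\int\Delta\ell\;d\Delta\mu-\langle\Delta v,\Delta u\rangle. \tag{8}$$

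*Proof.* Fix an integer $M\ge1$ and a continuous control $\bar u$ whose trajectory exists on $[0,1]$. The class consists of the extremals with

$$|\mu|+|\pi|\le M,\qquad H_{uu}\ge M^{-1},\qquad \|u-\bar u\|_\infty<\rho,$$

where $\rho=\rho(\bar u,M)$ is chosen below. By separability, countably many such balls cover the continuous controls having a trajectory, for each $M$. Gronwall's inequality and Assumption 2 give (7).

Hold the multipliers of one member fixed. At any control $\tilde u$ in the ball, the second variation of $\mathcal L$ is

$$\int_0^1\big(\delta u^TH_{uu}\delta u+2\delta u^TH_{ux}\delta x+\delta x^TH_{xx}\delta x\big)dt+\int\delta x^TS_{xx}\delta x\,d\mu+\delta x^T(\Phi+\pi\cdot\psi)_{xx}\delta x\Big|_{t=1}.$$

The adjoint and the linearized state $\delta x$ are computed along $\tilde u$. As $\rho\to0$, the difference between this adjoint and that of the member tends to zero, uniformly over the class. So $H_{uu}\ge(2M)^{-1}$ along $\tilde u$ for small $\rho$, and

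$$\mathcal L''\ge(4M)^{-1}\|\delta u\|^2-C\|\delta x\|_\infty^2,$$

with $C$ independent of $\rho$.

The map $\delta u\mapsto\delta x$ at $\bar u$ is compact from $L^2$ to the continuous functions, and the map at $\tilde u$ is close to it in norm. Given $\epsilon>0$, we can thus choose $n$ and $\rho$ so that $\|\delta x\|_\infty\le\epsilon\|\delta u\|+C\|\Pi\delta u\|$. For small $\epsilon$ this gives

$$\mathcal L''\ge\kappa\|\delta u\|^2-\Lambda\|\Pi\delta u\|^2$$

throughout the ball.

Now take two members. Expand the Lagrangian of each about its own control, evaluate it at the other control, and add. The result is

$$\kappa\|\Delta u\|^2-\Lambda\|\Pi\Delta u\|^2\le-\langle\Delta q,\Delta u\rangle-\int\Delta y\;d\Delta\mu.$$

Each member has $y\le\ell$, with equality on the support of its own multiplier. Hence $-\int\Delta y\,d\Delta\mu\le-\int\Delta\ell\,d\Delta\mu$, and (8) follows. ∎

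Within a class, the pair $(\ell,v)$ therefore determines $u$ and $K$. Moreover,

$$\|\Delta u\|\le\kappa^{-1}\|\Delta v\|\qquad\text{when }\Delta\ell=0. \tag{9}$$

### 4.2. Variation of one coefficient

For a continuous function $\varphi$, put

$$\mathcal E(\varphi,K)=\inf\{\|z^{(p)}\|^2:\ z\in H^p,\ z=\varphi\text{ on }K\}.$$

**Lemma 2.** Fix a class, a pair $(\ell,v)$, and a continuous $\varphi$ with $|\varphi|\le1$. Let $\mathcal A$ be the set of real $a$ for which the class has a member with pair $(\ell+a\varphi,v)$, and let $K_a$ be its contact set. Then

$$\int_{\mathcal A}\mathcal E(\varphi,K_a)\,da\le C, \tag{10}$$

where $C$ depends only on the class.

*Proof.* Choose a member for each $a\in\mathcal A$ and set $m(a)=-\int\varphi\,d\mu_a$. By (7) and (8),

$$\|\Delta y\|_{H^p}^2\le C_0\,\Delta a\,\Delta m. \tag{11}$$

Thus $m$ is nondecreasing on $\mathcal A$. Extend it to a nondecreasing function on the line with $|m|\le M$.

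For fixed $t$, (11) shows that $y_a(t)$ is a Lipschitz function of $a+m(a)$. So $a\mapsto y_a(t)$ extends to a function of locally bounded variation. Almost every $a\in\mathcal A$ therefore has three properties:

- $m'(a)$ exists and is finite;
- $a$ is a limit of points of $\mathcal A$ from both sides;
- $y_a(t)$ is differentiable at $a$, along $\mathcal A$, for every rational $t$.

Fix such an $a$ and let $b\to a$ in $\mathcal A$. The quotients $(y_b-y_a)/(b-a)$ are bounded in $H^p$ by (11), and they converge at rational times. Hence they converge weakly in $H^p$, and uniformly, to some $z$ with $\|z^{(p)}\|^2\le C_0m'(a)$.

For $t\in K_a$, feasibility gives $y_b(t)-y_a(t)\le(b-a)\varphi(t)$. Using both signs of $b-a$, we get $z(t)=\varphi(t)$. So $\mathcal E(\varphi,K_a)\le C_0m'(a)$. Finally, $\int m'\le2M$. ∎

### 4.3. Counting contacts at one scale

A *block* of $K$ is an interval with endpoints in $K$ that contains at least $p+1$ points of $K$. It has *level* $j$ if its length lies in $(2^{-j-1},2^{-j}]$. Let $N_j$ be the largest number of blocks of level $j$ with disjoint interiors. Clearly $N_j\le2^{j+1}$.

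Any $pn+1$ points of $K$, taken in order, give $n$ blocks with disjoint interiors. Hence

$$\#K\le p\Big(1+\sum_jN_j\Big). \tag{12}$$

In the same way, a subset of $K$ with spacing greater than $2^{-k}$ has at most $p(1+\sum_{j\le k}N_j)$ points.

**Lemma 3.** Fix a class and a pair $(\ell_0,v)$. Let $K$ be the contact set for $(\ell_0+\xi,v)$, taken empty if the class has no such member. Then

$$\mathbb E\,N_j\le C\,a_j^{-1}\,2^{-j(2p-1)}, \tag{13}$$

where $C$ depends only on the class.

*Proof.* We use the B-spline formula for divided differences [13]. For $t_0<\dots<t_p$ and $z\in H^p$,

$$p!\,[t_0,\dots,t_p]z=\int_{t_0}^{t_p}B\,z^{(p)},\qquad 0\le B\le\frac p{t_p-t_0},\qquad\int B=1.$$

On a block of level $j$, the phase $2^jt$ varies by at most one radian. Since $\cos(\pi/4+1/2)>1/4$, at least one of $\varphi=\cos2^jt$ and $\varphi=\sin2^jt$ has $|\varphi^{(p)}|\ge2^{jp}/4$ on the whole block.

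Let $z$ equal this $\varphi$ on $K$. Choose $t_0,\dots,t_p\in K$ in the block, including its endpoints. Then

$$\frac{2^{2jp}}{16}\le\Big(\int B\varphi^{(p)}\Big)^2=\Big(\int Bz^{(p)}\Big)^2\le p\,2^{j+1}\int_{t_0}^{t_p}(z^{(p)})^2.$$

Summing over blocks with disjoint interiors gives

$$\mathcal E(\cos2^jt,K)+\mathcal E(\sin2^jt,K)\ge\frac{2^{j(2p-1)}}{32p}\,N_j.$$

The coefficient of each sinusoid in $\xi$ has density at most $1/(2a_j)$. Conditioning on the other coefficients and using (10), we find that each term on the left has mean at most $C/a_j$. ∎

### 4.4. The upper bound

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\ell_0$ and $q_0$ be continuous, and let $s,\sigma>0$. In (5) take $a_j=\sigma(j+1)^{-2}2^{-js}$, so that $\xi$ converges in $C^s$ and $\|\xi\|_{C^s}\le C\sigma$. With probability one, every regular extremal of Problem (I) with $\ell=\ell_0+\xi$ and $q=q_0+\gamma$ satisfies the following.

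(a) If $s<2p-1$, its contact set is finite.

(b) If $s\ge2p-1$, its contact set has upper box dimension at most $s-2p+1$.

*Proof.* Call $K$ *thin* if

$$\sum_j(j+1)^{-4}\,2^{-j(s-2p+1)}N_j<\infty. \tag{14}$$

If $s<2p-1$, the weights in (14) tend to infinity. A thin set then has $N_j=0$ for large $j$, and is finite by (12). If $s\ge2p-1$, its subsets with spacing greater than $2^{-k}$ have $O(k^42^{k(s-2p+1)})$ points, which gives the dimension bound.

It suffices to prove that, almost surely, all members of one class with the given data have thin contact sets.

Condition on the $\omega_k''$ with $k>n$, where $n$ is the rank of $\Pi$. Both $q$ and $v=q-\Lambda\Pi u$ then lie in a fixed affine space $V$ of dimension $n$. The conditional law of $q$ has a density on $V$.

For each fixed $v\in V$, the sum (14) has finite mean by (13). By Fubini's theorem, for almost every $\xi$ the set

$$\mathcal N_\xi=\{v\in V:\ \text{a member with pair }(\ell_0+\xi,v)\text{ exists and its contact set is not thin}\}$$

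is Lebesgue null.

By (9), the map $v\mapsto q=v+\Lambda\Pi u$ is Lipschitz from $\mathcal N_\xi$ into $V$, so its image is null as well. That image contains every $q\in V$ for which some member with bound $\ell_0+\xi$ has a contact set that is not thin. Since $q$ is independent of $\xi$, it avoids the image with probability one. ∎

The laws of $\xi$ and $\gamma$ do not depend on $(\ell_0,q_0)$. This is the sense of "almost every" known as prevalence [14].

In case (a) the density $\hat\eta$ vanishes, and the whole multiplier consists of finitely many jumps (6). This case includes $s=p$, the standing smoothness assumption of [2].

### 4.5. Generalization

Suppose that finitely many further state constraints are present, with fixed bounds. Include their multipliers in $\mathcal L$ and in the mass bound $M$. In the proof of Lemma 1, each adds a term $-\int\Delta y^i\,d\Delta\mu^i\le0$ on the right, so (8) remains true. Theorem 1 therefore holds for each constraint separately.

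If all the bounds are perturbed independently, the theorem holds for all the constraints at once, each with its own order $p\ge2$ and smoothness $s$. No linear independence is needed.

## 5. Lower bounds near a boundary arc

### 5.1. A scalar equation for the constraint

Fix a compact interval $I\subset[0,1]$, a compact interval $J$ of positive length in its interior, and constants $0<g_0\le g_1$. Let $R$ be the distance from $J$ to the ends of $I$.

A pair $(z,\varphi)$, with $z\in H^p(I)$ and $\varphi$ continuous, is *loaded* if, in the interior of $I$,

$$z\le\varphi,\qquad(-1)^pz^{(2p)}=g-\nu,\qquad g_0\le g\le g_1, \tag{15}$$

where $\nu\ge0$ is a measure carried by $\{z=\varphi\}$.

A *strict boundary arc* of a regular extremal is an open interval on which $y=\ell$, $(S_p)_u\ne0$, and $\mu$ has a continuous positive density.

**Lemma 4.** Let $f,L,S,\ell_0,q_0$ be $C^\infty$, and let $I$ lie in a strict boundary arc of a regular extremal for $(\ell_0,q_0)$. There are $g_0,g_1$ with the following property. Let $\ell$ be continuous, and let $q$ be smooth and sufficiently close to $q_0$ in $C^p$. If an extremal for $(\ell,q)$ has $(x,u,\lambda)$ sufficiently close to the given one, uniformly on $I$, then $(y-\ell_0,\ell-\ell_0)$ is loaded.

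*Proof.* Near the given arc, $H_u=0$ has a unique solution $u=U(t,x,\lambda)$, and $U_\lambda=-H_{uu}^{-1}f_u^T$. Let $\bar H$ be $H$ evaluated at $U$, and put

$$\{F,G\}=F_x\cdot G_\lambda-F_\lambda\cdot G_x,\qquad D=\partial_t+\{\cdot,\bar H\},\qquad G_k=D^kS.$$

Then $G_k=S_k$ for $k<p$, and $G_p=S_p(t,x,U)$. By (4), $dG_k=G_{k+1}dt+\{G_k,S\}d\mu$ along an extremal. At an atom, the bracket is averaged over the jump of $\lambda$.

The Jacobi identity gives

$$D\{G_i,G_j\}=\{G_{i+1},G_j\}+\{G_i,G_{j+1}\}.$$

So if all brackets with $i+j=k-1$ vanish, those with $i+j=k$ are equal up to alternating signs. For $k\le2p-2$, one of them has $i,j<p$ and is zero. By induction, all brackets with $i+j\le2p-2$ vanish, and

$$\{G_{2p-1},S\}=(-1)^{p-1}\{G_p,G_{p-1}\}=(-1)^{p-1}b,\qquad b=(S_p)_uH_{uu}^{-1}(S_p)_u^T>0.$$

Hence $z=y-\ell_0$ satisfies the equation in (15), with $\nu=b\mu$ and $g=(-1)^p(G_{2p}-\ell_0^{(2p)})$.

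On the given arc $z=0$, so $g$ is $b$ times the density of $\mu$, which is positive. Also $G_{2p}$ is a continuous function of $t,x,\lambda,q,\dots,q^{(p)}$. Thus $g$ stays between positive constants for nearby extremals. ∎

### 5.2. Passage from one scale to the next

Write $B_r=(t_0-r,t_0+r)$.

**Lemma 5.** For each $A\ge2$ there is $\epsilon=\epsilon(p,A)\in(0,1)$ with the following property. Let $w\in H^p(B_R)$ satisfy $(-1)^pw^{(2p)}=\nu-\eta$, with $\nu\ge0$ a measure and $\eta$ integrable. Let $w\ge\chi$, with equality on the support of $\nu$. Let $n(r)>0$ be nonincreasing, and suppose that for $r=R,R/2,\dots,2^{-k}R$,

$$\eta\ge n(r)\ \text{ on }B_r,\qquad\int_{B_r}\eta\le A\,r\,n(r),\qquad|\chi|\le\epsilon^2n(r)r^{2p}\ \text{ on }B_r. \tag{16}$$

If $|w|\le\epsilon\,n(R)R^{2p}$ on $B_R$, then $\nu(B_r)>0$ for each of these radii.

*Proof.* Suppose that $|w|\le\epsilon\,n(r)r^{2p}$ on $B_r$ for one of the radii. We show that $\nu(B_r)>0$ and that the same bound holds at radius $r/2$.

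Put $W(t)=w(t_0+rt)/(n(r)r^{2p})$, and rescale $\nu$ and $\eta$ accordingly. On $(-1,1)$ we then have

$$\eta\ge1,\qquad\int\eta\le A,\qquad-\epsilon^2\le W\le\epsilon,\qquad W\le\epsilon^2\text{ on }\operatorname{supp}\nu.$$

Fix a smooth cutoff $0\le\zeta\le1$, compactly supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Testing the equation with $\zeta^{2p}$ gives

$$1-C\epsilon\le\int\zeta^{2p}d\nu\le A+C\epsilon.$$

So $\nu\neq0$ when $\epsilon$ is small. Testing with $\zeta^{2p}W$ gives

$$\int W^{(p)}(\zeta^{2p}W)^{(p)}+\int\zeta^{2p}\eta W=\int\zeta^{2p}W\,d\nu\le C\epsilon^2. \tag{17}$$

Let $X_i=\|\zeta^iW^{(i)}\|$. Integration by parts gives $X_i^2\le X_{i-1}(X_{i+1}+CX_i)$ for $0<i<p$. By induction, $X_i\le\tau X_p+C_\tau X_0$ for $i<p$ and every $\tau>0$. By Leibniz's rule, the first term of (17) is therefore at least

$$X_p^2-CX_p\sum_{i<p}X_i\ge\tfrac12X_p^2-C\epsilon^2.$$

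Since $|W|\le W+2\epsilon^2$, the second term is at least $\int\zeta^{2p}|W|-2A\epsilon^2$. Thus

$$\int_{-1/2}^{1/2}\big[(W^{(p)})^2+|W|\big]\le C\epsilon^2. \tag{18}$$

Because $p\ge2$ and $|W|\le\epsilon$, this implies $|W'|\le C\epsilon$ on $[-\frac12,\frac12]$. If $m$ is the maximum of $|W|$ there, the integral of $|W|$ is at least $m^2/(C\epsilon)$. So (18) gives $m\le C\epsilon^{3/2}$, which is at most $2^{-2p}\epsilon$ for small $\epsilon$. As $n(r)\le n(r/2)$, this is the bound at radius $r/2$. ∎

### 5.3. Stable Cantor sets

**Theorem 2.** Let $2p-1<s<2p$ and $0<d<s-2p+1$. There are a Cantor set $E\subset J$ of Hausdorff dimension $d$, a function $\varphi_E\in C^s[0,1]$, and constants $\delta_0,c>0$ with the following property. If $0<\delta\le\delta_0$ and $(z,\varphi)$ is loaded, with

$$\|\varphi-\delta\varphi_E\|_{C^s}<c\,\delta,\qquad\max_I|z|\le\delta_0, \tag{19}$$

then $z=\varphi$ at every point of $E$.

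*Proof.* Put $\alpha=s-2p+1\in(0,1)$. Let $E$ be the Cantor set obtained from $J$ by repeatedly keeping the two end intervals of relative length $2^{-1/d}$. Let $\varrho(t)=\operatorname{dist}(t,E)^{\alpha-1}$.

For an interval $Q\subset[0,1]$ and $0<h\le|Q|$, the part of $Q$ within distance $h$ of $E$ has measure at most $Ch(|Q|/h)^d$. Taking $h=2^{-k}|Q|$ and summing gives

$$\int_Q\varrho\le C|Q|^\alpha\sum_{k\ge0}2^{-k(\alpha-d)}\le C|Q|^\alpha. \tag{20}$$

Choose $\varphi_E$ with $(-1)^p\varphi_E^{(2p)}=-\varrho$. By (20), it belongs to $C^s$.

Fix $t_0\in E$. Let $P$ be the Taylor polynomial of degree $2p-1$ of $\varphi-\delta\varphi_E$ at $t_0$. Set

$$w=\delta\varphi_E+P-z,\qquad\chi=\delta\varphi_E+P-\varphi,\qquad\eta=g+\delta\varrho,\qquad n(r)=g_0+\delta r^{\alpha-1}.$$

Then $(-1)^pw^{(2p)}=\nu-\eta$, and $w\ge\chi$ with equality on $\operatorname{supp}\nu$.

We check (16) for every $r\le R$. The first condition holds because $t_0\in E$. The second follows from (20), with $A$ independent of $\delta$ and $t_0$; this fixes $\epsilon$. For the third, Taylor's theorem gives $|\chi|\le Cc\,\delta r^s$ on $B_r$, while $n(r)r^{2p}\ge\delta r^s$. It is enough to take $Cc\le\epsilon^2$.

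Finally, $|w|\le C\delta_0\le\epsilon g_0R^{2p}$ on $B_R$ if $\delta_0$ is small. By Lemma 5, $\nu$ charges every neighborhood of $t_0$. Hence $z(t_0)=\varphi(t_0)$. ∎

The first condition in (19) describes open subsets of $C^s$ arbitrarily close to zero. Take a strict boundary arc as in Lemma 4, and any bound $\ell_0+\varphi$ with $\varphi$ in one of these sets. Then every extremal close to the arc, in the sense of that lemma, has $E\subset K$.

### 5.4. The number of contact points

**Theorem 3.** Let $0<s\le2p$. There are $\delta_0,C>0$ such that the following holds whenever $(z,\varphi)$ is loaded, $0<\sigma\le\delta_0$, $\|\varphi\|_{C^s}\le\sigma$ and $\max_I|z|\le\delta_0$.

(a) If $s<2p$, each point of $J$ is within $C\sigma^{1/(2p-s)}$ of the set $\{z=\varphi\}$. In particular, this set has at least $C^{-1}\sigma^{-1/(2p-s)}$ points.

(b) If $s=2p$, then $z=\varphi$ on $J$.

*Proof.* For (a), extend $\varphi$ and mollify it at a scale $h\le1$, using a kernel whose moments of orders $1,\dots,2p-1$ vanish. The result $\varphi_h$ satisfies

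$$|\varphi_h-\varphi|\le C_1\sigma h^s,\qquad|\varphi_h^{(2p)}|\le C_1\sigma h^{s-2p}.$$

Choose $h$ by $C_1\sigma h^{s-2p}=g_0/2$. For $t_0\in J$, apply Lemma 5 with

$$w=\varphi_h-z,\qquad\chi=\varphi_h-\varphi,\qquad\eta=g-(-1)^p\varphi_h^{(2p)},\qquad n=g_0/2.$$

Here $n\le\eta\le g_1+n$ and $|\chi|\le nh^{2p}$. So (16) holds, with a fixed $A$, for $\epsilon^{-1/p}h\le r\le R$. For small $\delta_0$ this range is not empty, and the initial bound on $w$ holds. There is therefore a contact point within $2\epsilon^{-1/p}h$ of $t_0$.

For (b), use $\varphi$ itself in place of $\varphi_h$, with $\delta_0\le g_0/2$. Then $\chi=0$, and all radii are allowed. ∎

## 6. Relation to previous results

The junction theorem of [2] excludes one kind of junction for odd $p$. Theorem 1(a) excludes all boundary arcs and all accumulation of contacts, for either parity, but only for almost every problem of limited smoothness. The example of [3] is thus exceptional in $C^s$ for $s<5$.

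The dimension in Theorem 1(b) continues the formula of [10] and [11] to higher orders. Theorem 2 is of a different kind from those results, since it holds for every bound in an open set. We know of no published counterpart of Theorem 1 for nonconvex problems, or of Theorem 2.

Several ideas in the proofs come from elsewhere.

- Meyer and Woodroofe [15] measure the complexity of a shape-restricted fit by differentiating it with respect to random data and integrating by parts. Lemmas 2 and 3 are in that spirit.
- Spingarn and Rockafellar [16] obtain generic statements in nonlinear programming by perturbing the bounds and tilting the cost.
- Almost-everywhere results for obstacle problems, based on one-parameter families, appear in [17].
- Lemma 4 is the repeated differentiation used in [2] and [8], written with Poisson brackets.
- Lemma 5 is a local energy estimate of the kind used by Bernis [18] for higher order equations, combined with the usual iteration over scales.

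## 7. A p-th order problem

Lemma 4 concerns nearby extremals but does not assert that they exist. We now give a problem whose optimal trajectories satisfy all the hypotheses of Theorems 2 and 3. It adds a linear term to the cost used in the examples of [2]:

$$\text{Minimize }\int_0^1\Big(\frac{u^2}2+qu-y\Big)dt,\qquad y^{(p)}=u,\qquad y\le\ell. \tag{21}$$

Let $\tau(t)$ be the distance from $t$ to $I=[\frac13,\frac23]$, and put

$$y_0=-\frac{\tau^{2p}}{(2p)!}\quad(p\text{ odd}),\qquad y_0=\frac{\tau^{2p}}{(2p)!}-\frac{\tau^{2p-1}}{(2p-1)!}\quad(p\text{ even}).$$

The values of $y,\dots,y^{(p-1)}$ at $t=0$ and $t=1$ are required to be those of $y_0$. We take $\|\ell\|_\infty$ and $\|q\|_{C^p}$ small.

Since $y_0(0)$ and $y_0(1)$ are negative, there is a strictly negative trajectory $\hat y$ with these end conditions. The problem is strongly convex and satisfies Slater's condition. It therefore has a unique solution, characterized by feasibility and

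$$(-1)^py^{(2p)}=1-(-1)^pq^{(p)}-\mu,\qquad\mu\ge0,\qquad\operatorname{supp}\mu\subset K\subset(0,1). \tag{22}$$

As $p\ge2$, the control is continuous, and the solution is a regular extremal.

For $\ell=q=0$ the solution is $y_0$. Its multiplier is Lebesgue measure on $I$, plus unit atoms at the ends of $I$ when $p$ is even. For odd $p$ the derivative $u^{(p-1)}$ is continuous, in agreement with [2].

The solution minimizes the Lagrangian. So $\int(\ell-\hat y)\,d\mu$ is at most the cost of $\hat y$ minus the optimal cost, and $|\mu|\le M$ uniformly in the data. The second variation is $\|\delta u\|^2$. Hence all these solutions satisfy (7) and (8), with $\kappa=1$ and $\Lambda=0$, and Lemma 3 applies to them as a single class.

In particular, $y\to y_0$ uniformly as $(\ell,q)\to0$. By (22), the pair $(y,\ell)$ is loaded on $I$ with $g_0=\frac12$ and $g_1=\frac32$, and $\max_I|y|$ is as small as we wish.

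**Theorem 4.** Problem (21) has the following properties for every $p\ge2$.

(a) Let $2p-1<s<2p$ and $0<d<s-2p+1$. Every neighborhood of zero in $C^s\times C^p$ contains a nonempty open set of data $(\ell,q)$ on which $K$ contains one fixed Cantor set of dimension $d$. For $s\ge2p$, $K$ contains an interval for all data near zero.

(b) Let $q=0$, let $0<s<2p-1$ be a non-integer, and take $\ell=\xi$ with $a_j=\sigma2^{-js}$. For small $\sigma$,

$$\#K\ge C^{-1}\sigma^{-1/(2p-s)}\ \text{ always},\qquad\mathbb E\,\#K\le C\sigma^{-1/(2p-s)}.$$

(c) Let $q=0$ and $s>0$. The bounds with finite contact set are dense in some neighborhood of zero in $C^s$ if and only if $s\le2p-1$.

*Proof.* Part (a) follows from Theorems 2 and 3(b). The same argument with $q=0$ gives the "only if" in (c).

For (b), the standard estimate for Weierstrass series gives $\|\xi\|_{C^s}\le C\sigma$. Theorem 3(a) then gives the lower bound. By (12) and (13),

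$$\mathbb E\,\#K\le p+C\sum_j\min\big(2^j,\ \sigma^{-1}2^{-j(2p-1-s)}\big)\le C\sigma^{-1/(2p-s)}.$$

It remains to prove density for $s\le2p-1$. Let $(y,\mu)$ be the solution for $\ell$, and let $\delta>0$. We construct a smooth change of $\ell$, of norm $O(\delta)$ in $C^{2p-1}$, that makes the contact set finite. If $\mu=0$, it is enough to raise $\ell$ by $\delta$.

Otherwise choose $n$ with $|\mu|/n\le\delta$. Let $\mu'$ place mass $|\mu|/n$ at each of the points

$$t_i=\min\{t:\mu([0,t])\ge i|\mu|/n\},\qquad i=1,\dots,n.$$

These points lie in $K$, and the distribution functions of $\mu$ and $\mu'$ differ by at most $\delta$. Solve $(-1)^pw^{(2p)}=\mu-\mu'$ with $w,\dots,w^{(p-1)}$ zero at both ends. Then $w$ and its derivatives up to order $2p-1$ are bounded by $C\delta$. In particular $w\in C^2$.

Let $\theta$ be a positive multiple of $\prod(t-t_i)^2$, taken over the distinct $t_i$, with $\|\theta\|_{C^{2p-1}}\le\delta$. By mollification, choose smooth $w_k\to w$ in $C^2$ with $\|w_k\|_{C^{2p-1}}\le C\delta$. After adding Hermite interpolation polynomials that tend to zero, we may assume that $w_k-w$ and its first derivative vanish at every $t_i$.

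Since $\theta$ is at least a positive constant times the squared distance to $\{t_i\}$, we have $|w_k-w|\le\theta/2$ for large $k$. Put $\ell'=\ell+w_k+\theta$. Then $y+w\le\ell'$, with equality exactly at the $t_i$. The pair $(y+w,\mu')$ satisfies (22) and the end conditions, so it is the solution for $\ell'$. ∎

Part (a) shows that Theorem 1 is sharp. Take $(\ell_0,q_0)$ in the open set given there, and let $\sigma$ be small. Then the Cantor set survives every outcome of the perturbation. For the third and fourth order systems considered in [2], the thresholds are $s=5$ and $s=7$.

## 8. Conclusions

The conclusion that a trajectory only touches the constraint boundary, obtained in [2] for odd orders under a junction hypothesis, holds for every order $p\ge2$ for the regular extremals of almost every problem with $s<2p-1$. The number of touches is then finite. Finite contact is not typical in any smoother Hölder class, and the bound $s-2p+1$ on the dimension is the best possible for $2p-1\le s\le2p$.

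Two matters are left open. At $s=2p-1$ we have proved that the contact set almost surely has dimension zero, and that finite contact is dense in the example, but not that it is almost sure. Also, Theorem 1 does not cover abnormal extremals, active control bounds, or failure of the strengthened Legendre condition.
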